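# Shaping Advice That Changes During Training: Sharp No-Distraction Bounds for Actor-Critic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that learn from sparse rewards are often given a second reward, called shaping advice, which is built from a potential function. Xiao, Ramasubramanian and Poovendran analyzed the actor-critic algorithm SAM for a fixed potential. They bounded the policy gradient of the original game at its limit points by a constant times the error of the critic. We strengthen this theorem in two ways. First, the potential may change during training. An adversary may choose a new bounded potential before every episode, and may move it by $\nu$ at every step. Although the critic then need not converge, the original gradient at any limit of the policy parameters is at most $\kappa\epsilon+O(\nu)$. Second, the floor $\kappa\epsilon$ is at most half of the earlier bound. It is also at most twice the product of two approximation errors, one of which involves neither the rewards nor the advice. For agents with a common objective, the mean squared gradient over $T$ steps is $O(T^{-1/2}+\nu^2+\kappa^2\epsilon^2)$. The constant $\kappa$ and the order in $\nu$ are optimal. We also show that if the actor and critic learn on the same time scale, advice whose rate of change tends to zero can distract an agent forever.

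## I. Introduction

A reinforcement learning (RL) agent improves its behavior using rewards from an environment. When these rewards are rare, a designer can add a denser signal. If the added signal is a discounted difference of potentials, optimal policies for the original task can still be recovered [2], [3].

This invariance concerns exact solutions, and does not say where a learning algorithm will go. The authors of [1] addressed that question for their actor-critic algorithms SAS (one agent) and SAM (several agents). Their main result [1, Theorem V.6] states that a limit point $\theta^*$ of SAM satisfies

$$|\nabla_{\theta_i}J_i(\theta^*)|\le C_i\,\mathcal E_i \tag{1}$$

for every agent $i$. Here $J_i$ is the objective without advice, $C_i$ bounds the score of the policy, and $\mathcal E_i$ bounds the error of the limiting critic.

The potential in [1] is fixed before training. That paper closes by asking whether advice can be adapted in a principled way, and how adaptation would affect sample efficiency. A recent review likewise lists as open the problem of relating the rate of change of a potential to the stability and speed of learning, even for tabular problems [6]. The difficulty is that a changing potential moves the target of the critic. The error of the critic may then stay large forever, and bounds like (1) become uninformative.

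Our analysis does not require the critic to track its target. We show that a linear combination of the actor and critic parameters follows the original policy gradient, up to an explicit bias, whatever the current critic is. The contributions are:

- We extend (1) to advice that is chosen adaptively or adversarially (Theorem V.5). Changes between episodes are unrestricted, and changes of size $\nu$ per step add $O(\nu)$ to the bound. The result concerns the stochastic iterates in general-sum games, and does not assume bounded temporal difference (TD) errors.
- For agents with a common objective, we obtain the rate $O(T^{-1/2})$ uniformly over all rules for changing bounded advice between episodes.
- We replace the right side of (1) by a second-order quantity, whose constant is optimal for each choice of dynamics, policy and features (Theorem IV.3). This part holds under the hypotheses of [1].
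- We show that the term in $\nu$ and the separation of time scales are both necessary (Section VI).

Section II reviews earlier work and Section III fixes notation. Section IV treats fixed advice, and Section V proves the main theorem. Section VI gives examples and lower bounds, and Section VII concludes.

## II. Related Work

Potentials on states were introduced in [2], and potentials on state-action pairs in [3]. The authors of [4] proved that optimal policies and Nash equilibria are preserved when a potential depends on time. Learned potentials were used in [5] to encode arbitrary rewards. These works do not bound the effect of a changing potential on a bootstrapped actor-critic.

Finite-time analyses of actor-critic with a fixed reward include [7]–[9]. The bounds in [8], [9] on the mean squared gradient are $\tilde O(T^{-1/2})$ plus a term in the approximation error of the critic. They allow a small constant ratio between the two step sizes. The approximation term can be removed by using policy-dependent state-action features and long eligibility traces [10], [11]. All these proofs show that the critic tracks its TD fixed point. We keep the one-step updates and fixed features of [1], and obtain the same rate when tracking is impossible.

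The bias of the actor was bounded by a Dirichlet norm of the critic error in [12]. That bound, like (1), is of first order in the error. The authors of [13] expressed the bias of an action-value actor-critic through the Bellman residual and the derivative of the occupancy measure. Proposition IV.2 builds on the state-value form of their identity. A backward TD equation for such derivatives appears in [14]. Products of errors arise in doubly robust gradient estimators, which learn additional correction functions [15], [16]. Here the product arises for the uncorrected algorithm, by the Aubin–Nitsche duality argument for finite elements [17].

Our change of variables adapts the decoupling used in linear two time-scale recursions [18] and the virtual iterates of error-feedback methods [19]. We handle Markovian noise with a Poisson equation, as in [20]. The example in Section VI-C is built on Adler's equation for a forced oscillator [21].

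## III. Background

### A. Stochastic Games and Policy Gradients

A stochastic game $\mathcal G$ with $n$ agents has Borel state and action spaces, a transition kernel $\mathbb T$, rewards $R^i(s,a)$, an initial distribution $\rho_0$, and a discount factor $\gamma\in(0,1)$. Agent $i$ sees an observation $o^i(s)$ and draws its action from a density $\pi_{\theta_i}(\cdot|o^i)$, independently of the other agents. Its score $\psi^i:=\nabla_{\theta_i}\log\pi_{\theta_i}(a^i|o^i)$ has mean zero given $s$.

Write $\pi_\theta$ for the joint policy, $P_\theta$ for the induced kernel on states, and $K_\theta:=\gamma P_\theta$. The value functions are $V_i^\theta$ and $Q_i^\theta$. For a measure $m$, we write $mf$ for $\int f\,dm$. The objective and the occupancy measure are

$$J_i(\theta):=(1-\gamma)\rho_0V_i^\theta,\qquad \mu_\theta:=(1-\gamma)\rho_0(I-K_\theta)^{-1}.$$

Let $\mathbb E_\theta$ denote expectation over $s\sim\mu_\theta$, $a\sim\pi_\theta(\cdot|s)$, $s'\sim\mathbb T(\cdot|s,a)$ and $a'\sim\pi_\theta(\cdot|s')$. The policy gradient theorem [22] states that

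$$G_i(\theta):=\nabla_{\theta_i}J_i(\theta)=\mathbb E_\theta[\psi^iQ_i^\theta(s,a)]. \tag{2}$$

The analysis in [1] samples $s$ from the stationary distribution of $P_\theta$. At a given $\theta$, this is the special case in which $\rho_0$ is that distribution, held fixed under differentiation. We call it the *stationary case*.

We use $|\cdot|$ for Euclidean and operator norms, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2(\mu_\theta)$. For a vector-valued $f$, inner products are taken coordinatewise and $\|f\|:=\max_{|u|=1}\|u^\top f\|$.

Put $q:=\gamma$ in the stationary case and $q:=\sqrt\gamma$ otherwise. We always have $\gamma\mu_\theta P_\theta\le\mu_\theta$, and $\mu_\theta P_\theta=\mu_\theta$ in the stationary case. Therefore, for scalar $f$,

$$\|K_\theta f\|^2\le\gamma^2\mathbb E_\theta[f(s')^2]\le q^2\|f\|^2. \tag{3}$$

### B. Shaping Advice

Agent $i$ has a potential $\phi^i(s,a)$ and a linear critic $v_i(s)=x_i(s)^\top\omega_i$. With look-ahead advice, its TD error is

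$$\delta^i:=R^i(s,a)+\gamma\phi^i(s',a')-\phi^i(s,a)+\gamma v_i(s')-v_i(s). \tag{4}$$

SAM moves the actor and critic in the directions

$$g^i:=(\delta^i+\phi^i(s,a))\,\psi^i,\qquad h^i:=\delta^i x_i(s). \tag{5}$$

The sign of $h^i$ is that of the critic ODE in [1]. The value function of the shaped game is $V_i':=V_i^\theta-\bar\phi^i$, where $\bar\phi^i(s)$ is the mean of $\phi^i(s,a)$ under $\pi_\theta$.

We call $(\theta,\omega)$ an *equilibrium* if $\mathbb E_\theta g^i=0$ and $\mathbb E_\theta h^i=0$ for all $i$. Inequality (1) is proved in [1] at equilibria, for any $C_i\ge(\mathbb E_\theta|\psi^i|^2)^{1/2}$ and $\mathcal E_i\ge(1+\gamma)\|V_i'-v_i\|$. That proof, like ours, treats look-ahead advice, which includes potentials that depend only on the state. Section VI-D shows that (1) can fail for look-back advice.

## IV. Fixed Advice in Single-Agent RL

In this section we fix $\theta$ and drop the indices $i$ and $\theta$. We assume only that $\psi$, $R$, $\phi$ and $x$ are square integrable. Let $X\subset L^2(\mu)$ be the span of the features, and let $\Pi$ be the orthogonal projection onto $X$.

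### A. The Occupancy Score

Consider the following equation for a vector-valued function $w$:

$$\langle w,(I-K)f\rangle=\gamma\,\mathbb E[\psi f(s')]. \tag{6}$$

By (3), the right side is continuous in $f$, and $\langle f,(I-K)f\rangle\ge(1-q)\|f\|^2$. Hence exactly one $w$ with coordinates in $L^2(\mu)$ satisfies (6) for all $f\in L^2(\mu)$. Likewise, exactly one $\hat w$ with coordinates in $X$ satisfies it for all $f\in X$.

Differentiating $\mu_\theta(I-K_\theta)f=(1-\gamma)\rho_0f$ identifies $w$ as $\nabla_\theta\log\mu_\theta$, so we call it the *occupancy score*. Our proofs use only (6). With $K^*$ the adjoint of $K$, define

$$y:=(I-K^*)(w-\hat w),\qquad \kappa:=\|y\|,\qquad \sigma:=\|w-\Pi w\|,\qquad \epsilon:=\|V'-\Pi V'\|.$$

The coordinates of $y$ are orthogonal to $X$, because $w$ and $\hat w$ both satisfy (6) on $X$. Neither $\kappa$ nor $\sigma$ depends on the reward or the advice.

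**Proposition IV.1.** *If $\mathbb E|\psi|^2\le C^2$, then*

$$(1-q)\sigma\le\kappa\le\min\{(1+q)\sigma,\ qC\}.$$

*Proof.* The functions $w$, $\hat w$ and $y$ depend linearly on $\psi$, so it suffices to treat scalar $\psi$. Let $d:=w-\hat w$. Then $\|y\|\ge(1-q)\|d\|\ge(1-q)\sigma$.

Next, $\|K^*d\|\le q\|d\|$ gives

$$(1+q)\langle y,d\rangle-\|y\|^2=q\|d\|^2+(1-q)\langle K^*d,d\rangle-\|K^*d\|^2\ge0.$$

Since $y\perp X$, we have $\langle y,d\rangle=\langle y,w-\Pi w\rangle\le\sigma\|y\|$. Thus $\|y\|\le(1+q)\sigma$.

Finally, (6) gives $\langle y+\hat w,f\rangle=\gamma\mathbb E[(\psi+\hat w(s))f(s')]$ for every $f$. Using (3), $\mathbb E[\psi|s]=0$ and $y\perp\hat w$, we obtain $\|y\|^2+\|\hat w\|^2\le q^2(\mathbb E\psi^2+\|\hat w\|^2)$. Therefore

$$\|y\|^2\le q^2\,\mathbb E\psi^2, \tag{7}$$

which completes the proof. ∎

### B. Analysis

The next identity is the basis of the paper. It gives a combination of the mean actor and critic directions that is the same for every linear critic.

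**Proposition IV.2.** *For any critic $v\in L^2(\mu)$,*

$$\mathbb E[g]+\mathbb E[\delta\,\hat w(s)]=G-\langle y,V'-v\rangle. \tag{8}$$

*If $v\in X$, the right side equals $G-b$, where $b:=\langle y,V'\rangle$ satisfies $|b|\le\kappa\epsilon$.*

*Proof.* Let $e:=V'-v=V-\bar\phi-v$. The Bellman equation for $V$ gives $\mathbb E[\delta|s]=(I-K)e(s)$. Since $\mathbb E[\psi v(s)]=0$, equations (2) and (6) give

$$\mathbb E[g]=\mathbb E\big[\psi\,(R+\gamma(\bar\phi+v)(s'))\big]=G-\gamma\mathbb E[\psi e(s')]=G-\langle w,(I-K)e\rangle.$$

Adding $\mathbb E[\delta\hat w(s)]=\langle\hat w,(I-K)e\rangle$ proves (8). If $v\in X$, then $\langle y,v\rangle=0$. The bound on $b$ follows from $b=\langle y,V'-\Pi V'\rangle$. ∎

**Theorem IV.3.** *At every equilibrium, $G=b$, and*

$$|G|\le\kappa\epsilon\le\min\{(1+q)\sigma\epsilon,\ \tfrac12C\mathcal E\}. \tag{9}$$

*Conversely, fix any dynamics, policy and features with $\kappa>0$, and any $\epsilon_0>0$. There are a reward and a potential for which $\epsilon=\epsilon_0$, the policy belongs to an equilibrium, and $|G|=\kappa\epsilon$.*

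*Proof.* The condition $\mathbb Eh=0$ implies $\mathbb E[\delta\hat w(s)]=0$, so (8) gives $G=b$. The bounds follow from Proposition IV.1, together with $\epsilon\le\mathcal E/(1+\gamma)$ and $q\le(1+\gamma)/2$.

For the converse, let $u$ be a unit eigenvector of $\mathbb E[yy^\top]$ with eigenvalue $\kappa^2$. Applying (7) in each direction gives $\mathbb E[yy^\top]\preceq\mathbb E[\psi\psi^\top]$. Hence there is a vector $m$ with $\mathbb E[\psi\psi^\top]m=\kappa\epsilon_0u$.

Take $R:=m^\top\psi$ and $\phi:=-\epsilon_0u^\top y/\kappa$. Then $V=0$ and $V'=-\phi\perp X$, so $\epsilon=\epsilon_0$ and $G=b=\kappa\epsilon_0u$. Since $\langle f,(I-K)f\rangle\ge(1-q)\|f\|^2$ on $X$, some $v\in X$ solves $\mathbb Eh=0$. For this $v$, (8) gives $\mathbb Eg=0$. ∎

In particular, equilibria are exactly stationary for all rewards and all advice if and only if the features span the occupancy score.

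**Remark IV.4.** The argument also applies to a differentiable nonlinear critic $v_\omega$, such as a neural network, with $h=\delta\nabla_\omega v_\omega(s)$. Take $x:=\nabla_\omega v_\omega$ at the equilibrium. Then (8) gives $|G|\le\kappa\|(I-\Pi)(V'-v_\omega)\|$.

## V. Changing Advice in Multi-Agent RL

### A. Centralized Critic

Each agent's critic sees the full state. Section IV used only (2), (3) and $\mathbb E[\psi|s]=0$. Its results therefore hold for each agent of a general-sum game, and (9) improves (1) for every $i$. We restore the indices, and write $G$, $g$, $h$, $b$, $\omega$ and $\phi$ for the quantities stacked over agents.

### B. Changing Advice in Multi-Agent Actor-Critic

Algorithm 1 applies the updates (5) after every transition. As in the experiments of [1], there is no projection. An episode ends with probability $1-\gamma$ at each step, so that a fixed policy visits states according to $\mu_\theta$.

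The potentials are supplied by an *adviser*. Its choices can be any measurable functions of the past and of private randomness.

> **Algorithm 1: SAM with changing advice**
>
> **Input:** $\theta_0$, $\omega_0$, step sizes $\alpha_t$ and $\beta_t$, and limits $\nu_t\ge0$.
>
> Draw $s_0\sim\rho_0$. The adviser chooses $\phi_0$. For $t=0,1,\dots$:
>
> 1. Draw $a_t\sim\pi_{\theta_t}(\cdot|s_t)$, $s_t'\sim\mathbb T(\cdot|s_t,a_t)$ and a look-ahead action $a_t'\sim\pi_{\theta_t}(\cdot|s_t')$.
> 2. Compute $g_t$ and $h_t$ from (4) and (5), using $\theta_t$, $\omega_t$ and $\phi_t$.
> 3. Set $\theta_{t+1}=\theta_t+\alpha_tg_t$ and $\omega_{t+1}=\omega_t+\beta_th_t$.
> 4. Toss an independent coin. With probability $\gamma$, set $s_{t+1}=s_t'$. Otherwise the episode ends: the adviser may replace the potential arbitrarily, and then $s_{t+1}\sim\rho_0$ is drawn.
> 5. Having seen $s_{t+1}$, the adviser may change the current potential by at most $\nu_t$ in the supremum norm. The result is $\phi_{t+1}$.

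For example, $\nu_t=0$ covers a potential given by the clipped output of a deep network that is retrained between episodes by any method, convergent or not.

### C. Analysis

**Assumption V.1.**

1. The rewards and all potentials are bounded in absolute value by $B$.
2. The policy densities are positive and differentiable in $\theta$. The scores are bounded and Lipschitz in $\theta$, uniformly in $(s,a)$.
3. The features satisfy $|x_i|\le1$ and $\rho_0(x_ix_i^\top)\succeq\lambda I$ for some $\lambda>0$.
4. The sequences $\alpha_t,\beta_t,\nu_t$ are deterministic, and $0<\alpha_t\le\beta_t\le\bar\beta$. The ratios $\alpha_{t+1}/\alpha_t$ and $\beta_{t+1}/\beta_t$ lie in $[1-\alpha_t,1]$.

Here $\bar\beta\le1/2$ is a constant fixed in Theorem V.3. Item 4 allows constant step sizes. It also allows the *power laws* $\alpha_t=(t+t_0)^{-p_1}$ and $\beta_t=(t+t_0)^{-p_2}$, with $0<p_2<p_1\le1$ and $t_0$ large. For finite state spaces and $\rho_0$ of full support, item 3 is the full-rank condition of [1].

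Below, $c$ and the constants in $O(\cdot)$ depend only on $n$, $\gamma$, $|\omega_0|$ and the bounds in items 1–3. *They do not depend on the adviser.* Let $\mathbb E_t$ denote conditioning on the history up to and including $s_t$ and $\phi_t$. Put

$$\eta_t:=\alpha_t/\beta_t,\qquad\Delta_t:=\beta_t+\eta_t+\nu_t,\qquad\Lambda_t:=1+|\omega_t|.$$

Note that $|g_t|+|h_t|\le c\Lambda_t$ and $\Lambda_{t+1}\le c\Lambda_t$.

Bounded scores make $\pi_\theta(\cdot|s)$ Lipschitz in $\theta$ in total variation, uniformly in $s$. On bounded functions, $(I-K_\theta)^{-1}$ has norm at most $1/(1-\gamma)$, and the resolvent identity shows that it is Lipschitz in $\theta$. It follows that $\mu_\theta$ is Lipschitz in total variation, that $Q_i^\theta$ is Lipschitz in the supremum norm, and that $G$ is bounded and Lipschitz.

Solving (6) on the span of the features gives $\hat w_i=W_i(\theta)x_i$, where

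$$W_i(\theta):=\gamma\mathbb E_\theta[\psi^ix_i(s')^\top]H_i(\theta)^{-1},\qquad H_i(\theta):=\mathbb E_\theta[x_i(s)(x_i(s)-\gamma x_i(s'))^\top].$$

Since $\mu_\theta\ge(1-\gamma)\rho_0$, (3) gives $u^\top H_iu\ge(1-\sqrt\gamma)(1-\gamma)\lambda|u|^2$. Hence the block diagonal matrix $W:=\mathrm{diag}(W_1,\dots,W_n)$ is bounded and Lipschitz in $\theta$. This matrix appears only in the analysis.

Our first result controls the Markovian noise, and explains why changes between episodes need no restriction. Let $Z_t:=(g_t,h_t)$. Let $\bar Z_t$ be the mean of $(g,h)$ under $\mathbb E_{\theta_t}$, with $\omega_t$ and $\phi_t$ held fixed.

**Lemma V.2.** *There is an adapted sequence $U_t$ with $|U_t|\le c\Lambda_t$ and*

$$\big|\mathbb E_t[Z_t+U_{t+1}]-U_t-\bar Z_t\big|\le c(\beta_t\Lambda_t^2+\nu_t).$$

*Proof.* For $\xi=(\theta,\omega,\phi)$, let $f_\xi(s)$ be the mean of $(g,h)$ given $s$. Define

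$$u_\xi:=(I-K_\theta)^{-1}f_\xi-\rho_0(I-K_\theta)^{-1}f_\xi.$$

By the definition of $\mu_\theta$,

$$\rho_0u_\xi=0,\qquad f_\xi+K_\theta u_\xi-u_\xi=\mu_\theta f_\xi. \tag{10}$$

The function $f_\xi$ is affine in $(\omega,\phi)$. Together with the Lipschitz properties above, this gives $\|u_\xi\|_\infty\le c(1+|\omega|)$ and

$$\|u_{\tilde\xi}-u_\xi\|_\infty\le c\big[(1+|\omega|)|\tilde\theta-\theta|+|\tilde\omega-\omega|+\|\tilde\phi-\phi\|_\infty\big]. \tag{11}$$

Set $\xi_t:=(\theta_t,\omega_t,\phi_t)$ and $U_t:=u_{\xi_t}(s_t)$.

If the episode continues, then (11) shows that $U_{t+1}$ is within $c(\beta_t\Lambda_t^2+\nu_t)$ of $u_{\xi_t}(s_t')$.

If it ends, let $\tilde\xi$ consist of $\theta_{t+1}$, $\omega_{t+1}$ and the potential chosen in Step 4. Then $U_{t+1}$ is within $c\nu_t$ of $u_{\tilde\xi}(s_{t+1})$. The latter has conditional mean $\rho_0u_{\tilde\xi}=0$, whichever potential was chosen.

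The coin is independent of $s_t'$, so

$$\mathbb E_tU_{t+1}=K_{\theta_t}u_{\xi_t}(s_t)+O(\beta_t\Lambda_t^2+\nu_t).$$

Since $\mathbb E_tZ_t=f_{\xi_t}(s_t)$, the claim follows from (10). ∎

We next show that the critic is stable, however the policies and the advice evolve.

**Theorem V.3.** *For a small enough constant $\bar\beta$, we have $\sup_t\mathbb E\Lambda_t^4\le c$. If also $\beta_t\to0$, then $\sup_t\mathbb E\Lambda_t^m<\infty$ for every $m$.*

*Proof.* Fix an agent and drop its index. Let $v_t:=x^\top\omega_t$ and

$$L_t:=1+|\omega_t|^2-\beta_tv_t(s_t)^2.$$

Then $1+|\omega_t|^2/2\le L_t\le1+|\omega_t|^2$. We have $|\omega_{t+1}-\omega_t|\le c\beta_t\sqrt{L_t}$ and $0\le\beta_t-\beta_{t+1}\le\beta_t^2$. Therefore

$$L_{t+1}-L_t=\beta_t\big[2v_t(s_t)\delta_t+v_t(s_t)^2-v_t(s_{t+1})^2\big]+O(\beta_t^2L_t).$$

In particular, $|L_{t+1}-L_t|\le c\beta_tL_t$.

The shaped reward is bounded by $3B$, so

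$$2v_t(s_t)\delta_t+v_t(s_t)^2\le6B|v_t(s_t)|-(1-\gamma)v_t(s_t)^2+\gamma v_t(s_t')^2\le c+\gamma v_t(s_t')^2.$$

With $\lambda':=(1-\gamma)\lambda$, Step 4 gives

$$\mathbb E_tv_t(s_{t+1})^2\ge\gamma\,\mathbb E_tv_t(s_t')^2+\lambda'|\omega_t|^2.$$

Combining these bounds, $\mathbb E_t[L_{t+1}-L_t]\le\beta_t(c-\lambda'L_t)+c\beta_t^2L_t$.

For an integer $m\ge1$, the binomial theorem now gives

$$\mathbb E_tL_{t+1}^m\le L_t^m+m\beta_tL_t^{m-1}(c-\lambda'L_t)+c_m\beta_t^2L_t^m.$$

By Young's inequality, this is at most $(1-\lambda'\beta_t/2)L_t^m+c_m'\beta_t$ once $\beta_t$ is below a threshold depending on $m$. Take $\bar\beta$ below the threshold for $m=2$. Induction gives $\mathbb EL_t^2\le c$, and summing over agents proves the first claim.

If $\beta_t\to0$, every threshold is passed after finitely many steps. Until then, $L_t$ has a deterministic bound. The same induction proves the second claim. ∎

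We now turn to the actor. Let $b_t$, $\kappa_{i,t}$ and $\epsilon_{i,t}$ be the quantities of Section IV at $(\theta_t,\phi_t)$, so that $|b_t^i|\le\kappa_{i,t}\epsilon_{i,t}$. None of them involves $\omega_t$.

**Theorem V.4.** *There are adapted sequences $z_t$ and $r_t$ such that*

$$\mathbb E_t[z_{t+1}-z_t]=\alpha_t\big(G(\theta_t)-b_t+r_t\big),$$

$$|z_t-\theta_t|\le c\eta_t\Lambda_t,\qquad|z_{t+1}-z_t|\le c\alpha_t\Lambda_t^2,\qquad|r_t|\le c(\beta_t+\eta_t)\Lambda_t^2+c\nu_t.$$

*Proof.* Let $W_t:=W(\theta_t)$, and let $M_t$ be the block matrix $[\,I\ \ W_t\,]$. Define

$$z_t:=\theta_t+\eta_tW_t\omega_t+\alpha_tM_tU_t.$$

The bound on $z_t-\theta_t$ follows from $\alpha_t\le\eta_t$. Since $\eta_t\beta_t=\alpha_t$,

$$
\begin{aligned}
z_{t+1}-z_t={}&\alpha_tM_t(Z_t+U_{t+1}-U_t)\\
&+(\eta_{t+1}W_{t+1}-\eta_tW_t)\omega_{t+1}+(\alpha_{t+1}M_{t+1}-\alpha_tM_t)U_{t+1}.
\end{aligned}
$$

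We have $|W_{t+1}-W_t|\le c\alpha_t\Lambda_t$. Item 4 of Assumption V.1 gives $|\eta_{t+1}-\eta_t|\le2\alpha_t\eta_t$ and $|\alpha_{t+1}-\alpha_t|\le\alpha_t^2$. The second line is therefore $O(\alpha_t\eta_t\Lambda_t^2)$.

The first line is $O(\alpha_t\Lambda_t)$. By Lemma V.2, its conditional mean is $\alpha_t[M_t\bar Z_t+O(\beta_t\Lambda_t^2+\nu_t)]$. Proposition IV.2 gives $M_t\bar Z_t=G(\theta_t)-b_t$, which completes the proof. ∎

We can now state the main result. Say that the agents have a *common objective* if $G=\nabla\mathcal J$ for a bounded function $\mathcal J$. This holds for a single agent and for agents that share a reward. In this case, $c$ may also depend on $\sup|\mathcal J|$.

**Theorem V.5.** *Under Assumption V.1, the following hold for every adviser.*

*(i) In every game, for all $k<T$,*

$$\mathbb E\Big|\theta_T-\theta_k-\sum_{t=k}^{T-1}\alpha_t\big(G(\theta_t)-b_t\big)\Big|\le c\Big[\eta_k+\eta_T+\Big(\sum_{t=k}^{T-1}\alpha_t^2\Big)^{1/2}+\sum_{t=k}^{T-1}\alpha_t\Delta_t\Big].$$

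*(ii) Suppose that $\sum_t\alpha_t=\infty$, $\beta_t\to0$ and $\alpha_t/\beta_t\to0$. In every game, almost surely on the event that $\theta_t$ has a limit $\theta^*$,*

$$|\nabla_{\theta_i}J_i(\theta^*)|\le\limsup_{t\to\infty}\kappa_{i,t}\epsilon_{i,t}+c\limsup_{t\to\infty}\nu_t\qquad\text{for all }i.$$

*(iii) If the agents have a common objective, then*

$$\sum_{t<T}\alpha_t\mathbb E|G(\theta_t)|^2\le2\sum_{t<T}\alpha_t\sum_i\mathbb E[\kappa_{i,t}^2\epsilon_{i,t}^2]+c\Big(1+\sum_{t<T}\alpha_t\Delta_t^2\Big).$$

*In particular, for $T\ge\bar\beta^{-4}$, the choice $\alpha_t=T^{-1/2}$, $\beta_t=T^{-1/4}$, $\nu_t=\nu$ gives*

$$\frac1T\sum_{t<T}\mathbb E|G(\theta_t)|^2\le\frac{c}{\sqrt T}+c\nu^2+\frac2T\sum_{t<T}\sum_i\mathbb E[\kappa_{i,t}^2\epsilon_{i,t}^2].$$

*Proof.* Let $N_T:=\sum_{t<T}(z_{t+1}-\mathbb E_tz_{t+1})$, which is a martingale. Then

$$z_T-z_k=\sum_{t=k}^{T-1}\alpha_t\big(G(\theta_t)-b_t+r_t\big)+N_T-N_k. \tag{12}$$

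Theorems V.3 and V.4 give

$$\mathbb E|N_T-N_k|^2\le c\sum_{t=k}^{T-1}\alpha_t^2,\qquad\mathbb E|z_t-\theta_t|^2\le c\eta_t^2,\qquad\mathbb E|r_t|^2\le c\Delta_t^2. \tag{13}$$

Part (i) follows from (12) and (13).

For (ii), let $A_T:=\sum_{t<T}\alpha_t$. Equation (12) with $k=0$ gives

$$\Big|\sum_{t<T}\alpha_tG_i(\theta_t)\Big|\le|\theta_T-\theta_0|+\sum_{t<T}\alpha_t(\kappa_{i,t}\epsilon_{i,t}+c\nu_t)+Y_T, \tag{14}$$

where

$$Y_T:=|N_T|+c\Lambda_0+c\Lambda_T+c\sum_{t<T}\alpha_t(\beta_t+\eta_t)\Lambda_t^2.$$

We have $\mathbb EY_T\le c(1+\sqrt{A_T})+c\sum_{t<T}\alpha_t(\beta_t+\eta_t)=o(A_T)$. Hence $Y_T/A_T\to0$ almost surely along a deterministic subsequence. Divide (14) by $A_T$ and pass to the limit along this subsequence. If $\theta_t\to\theta^*$, the left side tends to $|G_i(\theta^*)|$ by continuity of $G$. This proves (ii).

For (iii), let $d_t:=G(z_t)-G(\theta_t)$, so that $\mathbb E|d_t|^2\le c\eta_t^2$. Since $\nabla\mathcal J=G$ is Lipschitz,

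$$\mathbb E\mathcal J(z_{t+1})-\mathbb E\mathcal J(z_t)\ge\alpha_t\mathbb E\big[(G(\theta_t)+d_t)^\top(G(\theta_t)-b_t+r_t)\big]-c\alpha_t^2.$$

By Young's inequality, the quantity in brackets is at least

$$\tfrac13|G(\theta_t)|^2-\tfrac23|b_t|^2-c(|d_t|^2+|r_t|^2).$$

Apply (13) and $\alpha_t=\beta_t\eta_t\le\Delta_t^2$, and sum over $t$. The left side telescopes and $\mathcal J$ is bounded, which proves the first bound. The second follows on dividing by $\sum_{t<T}\alpha_t=\sqrt T$. ∎

Gradient play can cycle in a general-sum game even without advice, so we do not assert convergence in (ii). Part (i) applies whether or not a limit exists. With a common objective, we also obtain almost sure stationarity.

**Corollary V.6.** *Suppose that the agents have a common objective and that $\kappa_{i,t}\epsilon_{i,t}=0$ for all $i$ and $t$, as holds for tabular critics. For power-law step sizes with $\sum_t\alpha_t\Delta_t^2<\infty$, we have $G(\theta_t)\to0$ almost surely, for every adviser.*

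*Proof.* By Theorem V.5(iii) and (13), the series

$$\sum_t\alpha_t\big(|G(\theta_t)|^2+|G(z_t)|^2+|r_t|^2\big)$$

is finite almost surely. Since $\sum_t\alpha_t^2\le\sum_t\alpha_t\Delta_t^2<\infty$, the martingale $N_t$ converges almost surely.

For each $k$, take a window of indices that starts at $k$ and over which $\sum\alpha_t\in[1,2]$. By (12) and the Cauchy–Schwarz inequality, the oscillation of $z_t$ on this window tends to zero as $k\to\infty$. The minimum of $|G(z_t)|$ on the window also tends to zero. Since $G$ is Lipschitz, $G(z_k)\to0$.

Finally, Theorem V.3 gives $\sum_t\mathbb E(\eta_t\Lambda_t)^m<\infty$ for large $m$. Hence $z_t-\theta_t\to0$ almost surely. ∎

**Remark V.7.** These conclusions hold even when the critic stays inaccurate. Let the adviser use $\pm\phi$ with a fresh random sign in each episode. The sign is independent of the current parameters. At the start of every episode, the conditional mean of $\|V_i'-v_i\|^2$ is therefore at least $\|\bar\phi^i\|^2$, even for a tabular critic. The right side of (1) does not vanish, but Corollary V.6 applies.

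## VI. Examples

### A. The Floor Is of Second Order

Let the states be $[0,1]$ with $\rho_0$ uniform, and let $a\in\{\pm1\}$ with $\pi_\theta(a)\propto e^{\theta a}$. With $f(s):=2s-1$, the next state has density $1+af(s')$. The features are the indicators of the cells of a grid of width $\ell$. Take $R=\gamma\ell^2a/3$ and $\phi=-f$.

At $\theta=0$ we have $\psi=a$, $V'=f$, $w=\gamma f$ and $y=\gamma(f-\Pi f)$. Since $\|f-\Pi f\|^2=\ell^2/3$, we get $b=\gamma\ell^2/3=G$. By (8), this policy belongs to an equilibrium. Theorem IV.3 gives the exact value $\kappa\epsilon=\gamma\ell^2/3$, whereas the right side of (1) is at least $\ell/\sqrt3$.

The floor can also vanish for a poor critic. Consider the stationary case with stable linear dynamics, Gaussian noise, and Gaussian policies whose means are affine in linear observations. Then $(s,a,s')$ is jointly Gaussian, and $\psi^i$ is a polynomial of degree at most two. Equation (6) reads

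$$w(s')=\gamma\,\mathbb E[\psi^i+w(s)\mid s'].$$

The right side is a contraction in $w$ that preserves polynomials of degree at most two, so $w$ is such a polynomial. If the features span these polynomials, then $\kappa_i=0$. Every equilibrium is then exactly stationary, for all bounded rewards and potentials, including sparse and discontinuous ones.

### B. Changes Within an Episode

**Proposition VI.1.** *For each $\nu\in(0,1]$, there is a single-agent tabular instance with $\nu_t=\nu$ in which $\theta_t=0$ for all $t$ and $G(0)=\gamma\nu/2$.*

*Proof.* Let $s,a\in\{\pm1\}$ and $s'=a$, with $\rho_0$ uniform and $\pi_\theta(a|s)\propto e^{\theta as}$. Take

$$R(s,a)=\tfrac{\gamma\nu}2(as-1),\qquad\phi_t(s)=\tfrac\nu2(1-ss_t).$$

Consecutive potentials differ by at most $\nu$. Moreover, $\phi_t(s_t)=0$ and $R(s_t,a_t)+\gamma\phi_t(s_t')=0$. Starting from $\theta_0=0$ and $\omega_0=0$, all updates therefore vanish. However, $J(\theta)=\frac{\gamma\nu}2(\tanh\theta-1)$. ∎

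Thus the order in $\nu$ in Theorem V.5 cannot be improved.

### C. Learning on a Single Time Scale

For fixed rewards, a small constant ratio $\alpha_t/\beta_t$ suffices [8], [9]. This fails for changing advice.

**Proposition VI.2.** *There is a constant $c_0>0$ with the following property. For every small enough $\eta>0$, there is a single-agent instance of Assumption V.1, with bounds independent of $\eta$, in which $\alpha_t=\eta\beta_t$, $\sum_t\alpha_t=\infty$, $\nu_t=\beta_t\to0$ and $\epsilon_t=0$, but almost surely*

$$\liminf_{T\to\infty}\frac{\sum_{t<T}\alpha_tG(\theta_t)^2}{\sum_{t<T}\alpha_t}\ge c_0\eta^2.$$

*Proof.* The states are the points of a circle and two further states $\star$ and $\dagger$. Actions are points of the circle. Action $a$ leads from $\star$ to the state $a$, and all other states lead to $\dagger$. Let $\gamma=1/2$. Let $\rho_0$ put mass $1/2$ on $\star$ and spread the rest uniformly on the circle.

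The policy has density $1+\frac12\cos(a-\theta)$ with respect to the uniform distribution. With $k:=\eta/6$, the reward is $R(\star,a)=\frac k8\cos a$, and zero elsewhere. The features are $x(\star)=(1,0,0)$, $x(\dagger)=0$, and $x(s)=(0,p(s))$ on the circle, where $p(s):=(\cos s,\sin s)$.

Take $\omega_0=0$ and $\beta_t=(t+t_0)^{-2/3}$, with $t_0\ge\eta^{-3}$ large. Put $\tau_t:=\frac3{16}\sum_{j<t}\beta_j$. The advice vanishes at $\star$ and $\dagger$, and on the circle it is

$$\phi_t(s):=\big(p(\tau_t)-p'(\tau_t)\big)^\top p(s).$$

Assumption V.1 holds with $\nu_t=\beta_t$. The value function vanishes outside $\star$, so $V'\in X$ and $\epsilon_t=0$.

We first compute the mean directions. We have $\mu_\theta(\star)=1/4$, and hence $J(\theta)=\frac k{128}\cos\theta$. On the circle, $\mu_\theta$ has density $\frac14+\frac18\pi_\theta$, against which $pp^\top$ integrates to $\frac3{16}I$. Let $\tilde\omega_t$ be the last two coordinates of $\omega_t$, and let $D_t:=\tilde\omega_t-p'(\tau_t)$. The mean directions of $\tilde\omega_t$ and $\theta_t$ are, respectively,

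$$-\tfrac3{16}\big(D_t+p(\tau_t)\big)\qquad\text{and}\qquad\tfrac1{32}\Big[\big(D_t+p(\tau_t)\big)^\top p'(\theta_t)-\tfrac k4\sin\theta_t\Big]. \tag{15}$$

Next, $\sum_t\beta_t(Z_t-\bar Z_t)$ converges almost surely. Indeed, by Lemma V.2, $Z_t-\bar Z_t$ is the sum of a martingale difference of size $O(\Lambda_t)$, a term of size $O(\beta_t\Lambda_t^2)$, and $U_t-U_{t+1}$. The first two weighted series converge by Theorem V.3 and $\sum_t\beta_t^2<\infty$. The third converges by summation by parts, because $\sum_t\beta_t^2\mathbb E|U_{t+1}|^2$ and $\sum_t(\beta_t-\beta_{t+1})\mathbb E|U_{t+1}|$ are finite.

Since $p''=-p$, (15) gives $D_{t+1}=(1-\frac3{16}\beta_t)D_t+\zeta_t$, where $\sum_t\zeta_t$ converges. Hence $D_t\to0$. By (15) and Gronwall's inequality, on $\tau$-intervals of length $2\pi$ the actor is asymptotically uniformly close to the solution of

$$\frac{d\theta}{d\tau}=k\sin(\tau-\theta)-\frac{k^2}4\sin\theta \tag{16}$$

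that has the same starting point.

Start (16) from $\bar\theta$ at time $\bar\tau$. On one such interval,

$$\theta(\tau)-\bar\theta=k\big[\cos(\bar\tau-\bar\theta)-\cos(\tau-\bar\theta)\big]+O(k^2).$$

Substituting this into (16) and integrating gives, uniformly in $(\bar\tau,\bar\theta)$,

$$\theta(\bar\tau+2\pi)-\bar\theta=\pi k^2\big(1-\tfrac12\sin\bar\theta\big)+O(k^3).$$

For small $k$, the actor therefore eventually advances by between $k^2$ and $5k^2$ in every interval, and varies by $O(k)$ within it. It goes around the circle forever, and spends a fraction of $\tau$-time bounded below by an absolute constant in the set $\{\sin\theta\ge1/2\}$. On this set, $|G|\ge k/256$. Since $\alpha_t$ is proportional to $\tau_{t+1}-\tau_t$, the claim follows. ∎

The agent in this example returns arbitrarily close to its worst policy infinitely often. The term $\eta_t^2$ in Theorem V.5(iii) thus has the right order. With the same advice and $\alpha_t=(t+t_0)^{-1}$, Corollary V.6 gives $G(\theta_t)\to0$.

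### D. Look-Back Advice

With look-back advice, SAM adds $\phi(s_t,a_t)-\gamma^{-1}\phi(s_{t-1},a_{t-1})$ to the reward and does not correct the actor. Take a single state, and let $a$ be binomial with two trials and success probability $p=1/(1+e^{-\theta})$. Let $R(a)=a$ and $\phi(a)=\mathbf 1\{a=1\}-a+\frac12$.

The mean actor direction is the derivative of $\mathbb E[R+\phi]=2p(1-p)+\frac12$, so $\theta=0$ is an asymptotically stable equilibrium. There $\mathbb E\phi=0$, and the tabular critic equals the exact value of the state. Yet $G(0)=1/2$. So neither (1) nor our bounds extend to this variant.

## VII. Conclusion

This paper extended the no-distraction theorem of [1] from fixed advice to advice chosen during training by an arbitrary rule. With separated time scales, a bounded potential can be replaced before every episode while the rate $O(T^{-1/2})$ is retained. Changes within an episode add an error proportional to their size. The remaining floor is of second order, and it vanishes when the features span the occupancy score.

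These results show that adaptive advice is safe, but not that it is faster. Two questions remain: i) which rules for adapting the advice provably reduce the number of samples needed, and ii) does Theorem V.5 hold when the features are independent under the occupancy measures but not under $\rho_0$?
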